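# Regret-Matching for Distributed Constraint Optimization Problems: Optimal Worst-Case Regret per Context with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-based regret-matching for distributed constraint optimization problems (DCOPs) needs one regret vector for each of exponentially many contexts. Deng *et al.* [2021] compress these vectors with a neural network. They bound the regret of each context in terms of the network's errors, which are left uncontrolled. We give bounds that need no assumption on approximation quality and prove them optimal up to absolute constants.

Consider an agent with $n\ge2$ values, $K$ contexts and local cost gap $L$, which carries $1\le M\le nK$ bits between rounds. The optimal expected regret of its worst context after $T$ rounds is
$$\Theta\big(L\min\{T,\ \sqrt{T\ln n}+nT/M\}\big),$$
however large $K$ is. Here the other agents may be adversarial and may see the agent's mixed strategy, while a clock and read-only random bits are free. We also determine the memory that deterministic agents need, give a safeguard for the neural scheme, and find the exact asymptotic worst-case regret of tabular regret rounding with polynomial floors.

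## 1 Introduction

In a distributed constraint optimization problem (DCOP) [Modi *et al.*, 2005; Fioretto *et al.*, 2018], agents choose values for their own variables so as to minimize a sum of local costs. Regret-matching [Hart and Mas-Colell, 2000] is a natural rule for these choices. It has recently been studied for large DCOPs [Zilberstein *et al.*, 2026] and for potential games [Anagnostides *et al.*, 2025].

Context-based algorithms [Ottens *et al.*, 2017; Deng *et al.*, 2021] let an agent learn a separate strategy for each assignment to its relevant ancestors. The resulting tables are exponentially large. Deng *et al.* [2021] therefore estimate the regrets with a neural network, and they round small regrets up to a floor to force exploration. Their main theorem bounds the regret of every context by an expression involving the floor and the estimation errors. Earlier bounds for estimated regrets are similarly conditional [Waugh *et al.*, 2015; D'Orazio *et al.*, 2020]. None of them says what regret an agent with a given amount of memory can guarantee.

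Memory has been studied for a single context with $n$ actions [Srinivas *et al.*, 2022; Woodruff *et al.*, 2023]. Against an adversary that sees the current mixed strategy, Peng and Zhang [2023] show that regret $O(\varepsilon T)$ needs $\Omega(\min\{\varepsilon^{-1}\log n,n\})$ bits. Peng and Rubinstein [2023, Theorem 6.11] show that any sublinear regret needs $\Omega(n)$ bits. Both papers give algorithms with less memory against weaker adversaries. These results do not address how many contexts can share one memory.

This paper makes four contributions.

1. We present a deterministic rounding scheme with a parameter $m$ whose regret is $O(L(T/m+m\ln n))$ in every context and on every input. With a clock and read-only random bits, a variant attains this bound with high probability using $O(nm)$ bits, regardless of the number of contexts (Theorems 3 and 4).
2. We prove matching lower bounds for deterministic and randomized agents, against adversaries that see the mixed strategy. This gives our main result, Theorem 7. Even for one context, it sharpens $\Omega(n)$ to $\Theta(n\log(1/\varepsilon))$ for small $\varepsilon$ and large enough $T$.
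3. For a known horizon, we combine the new scheme with the neural one. The combination keeps the error-dependent guarantee up to a small additive term and also obeys the unconditional guarantee (Theorem 5).
4. We tighten the analysis of the original rounding scheme. For exact tables and sublinear polynomial floors, our bound has the correct leading constant (Theorems 1 and 2).

Like the bounds of Deng *et al.*, ours concern the local regret of each context. They do not bound the cost of the returned DCOP solution. All proofs are in the appendix.

## 2 Backgrounds

This section reviews DCOPs and context-based regret-matching, and defines the memory model.

### 2.1 Distributed Constraint Optimization Problems

Agent $i$ controls a variable $x_i$ with a finite domain $D_i$. Neighboring variables share a cost function $f_{ij}:D_i\times D_j\to\mathbb R_{\ge0}$, and the goal is to minimize the sum of these functions.

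### 2.2 Pseudo Tree

A pseudo tree [Freuder and Quinn, 1985] is a rooted tree on the variables in which every constraint joins an ancestor to a descendant. The separator of $x_i$ consists of the ancestors that share a constraint with $x_i$ or with one of its descendants. A *context* is an assignment to the separator.

Throughout, we fix a non-leaf variable $x_i$ and drop the index $i$. We write $n=|D|\ge2$ for its domain size, $K$ for its number of contexts, and $L=\sum_j(\max f_{ij}-\min f_{ij})>0$ for its local cost gap.

### 2.3 Regret-matching

In round $t$, the agent receives a context $X^t$ and samples from a mixed strategy $\pi^t$. Its descendants then report their assignments. These determine the local cost $S^t(d)$ of each $d\in D$, with $\max S^t-\min S^t\le L$. Define
$$r^t(d)=\langle\pi^t,S^t\rangle-S^t(d),\qquad R^T(X,d)=\sum_{t\le T:\,X^t=X}r^t(d),\qquad \mathrm{Reg}^T=\max_{X,d}R^T(X,d).$$
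The largest entry of $r^t$ is nonnegative, the smallest is nonpositive, and they differ by at most $L$. Hence
$$\langle\pi^t,r^t\rangle=0,\qquad\|r^t\|_\infty\le L,\qquad\|r^t\|_1\le(n-1)L.\tag{1}$$

Regret-matching on a vector $q$ plays proportionally to its positive part $q^+$, and uniformly if $q^+=0$.

### 2.4 Bounded-memory Agents

An *$M$-bit agent* is in one of $2^M$ states between rounds. Its strategy is a function of the state, $t$ and $X^t$. Its next state is a function of these and $S^t$. For a *randomized* agent, both functions may also consult a read-only random string. Computation within a round is not charged. For example, a neural agent is an $M$-bit agent if its weights, optimizer state and cache fit in $M$ bits.

The bounds of Deng *et al.* hold for all sequences of contexts and costs. We accordingly treat the other agents as an arbitrary *environment*. It may use the past play to choose $X^t$, and it may also use $\pi^t$ and the sampled value to choose $S^t$. It does not know the agent's random bits in advance.

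## 3 Context-based Regret-matching for DCOPs

We first recall the scheme of Deng *et al.* and then determine its worst-case regret.

### 3.1 Regret Rounding Scheme

Given non-decreasing floors $\delta_t>0$, the rounded regret starts at zero. It changes only in the current context:
$$\bar R^t(X^t,d)=\max\{\delta_t,\ \bar R^{t-1}(X^t,d)+r^t(d)\}.$$
The tabular scheme applies regret-matching to $\bar R^{t-1}(X^t,\cdot)$. The neural scheme applies it to an estimate $\hat R^{t-1}(X^t,\cdot)$. Write $\epsilon^t=\hat R^t-\bar R^t$. Theorems 1 and 3 of Deng *et al.* bound the regrets of the two schemes by
$$\sqrt{n\Big(TL^2+\sum_{t\le T}\delta_t^2\Big)}\qquad\text{and}\qquad\sqrt{Ln\Big((4\sqrt n\,\delta_T+L)T+4\sum_{t\le T}\|\epsilon^t(X,\cdot)\|_2^2\Big)}.\tag{2}$$

### 3.2 Sharp Regret Bounds

We replace the quadratic potential of Tammelin *et al.* [2015] by a piecewise linear interpolation. The estimation errors are handled as in [D'Orazio *et al.*, 2020].

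**Theorem 1.** *For every input and all estimates, $R^T(X,d)\le\bar R^T(X,d)\le A^T(X)$, where*
$$A^T(X)^2=\delta_T^2+\frac{nL^2}4+\sum_{t\le T:\,X^t=X}\Big((n-1)\max\{L^2,2L\delta_t\}+2L\|\epsilon^{t-1}(X,\cdot)\|_1\Big).$$

**Theorem 2.** *Fix $n$ and $L$, and consider the tabular scheme.*

*(a) Its worst-case regret is $o(T)$ if and only if $\delta_t=o(t)$.*

*(b) If $\delta_t=\lambda t^\alpha$ with $\lambda>0$ and $0\le\alpha<1$, its worst-case regret as $T\to\infty$ is*
$$(1+o(1))\sqrt{(n-1)\textstyle\sum_{t\le T}\max\{L^2,2L\delta_t\}}.$$

Theorem 1 removes a factor $n^{1/4}$ from the leading floor term of the second bound in (2). For the schedule $\delta_t=t^{0.45}$ used by Deng *et al.*, the worst-case regret is $\Theta(T^{0.725})$ even with perfect estimates. This rate occurs in an actual run on a two-variable DCOP. A better rate therefore requires a change to the scheme.

## 4 Scaling Up to Large Problems

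In this section, rounding serves to compress the table. We then remove the need to store the names of contexts, and finally combine the result with a neural estimator. We write
$$\Lambda(a,b)=a\log_2(1+b/a).$$

### 4.1 Compact Rounding Scheme

The agent stores only the excess of each regret over a floor common to all contexts. Raising the floor then amounts to subtracting from every entry, and contexts that reach the floor can be forgotten.

Fix an integer $m\ge2$, split time into *blocks* of $m$ rounds, and let
$$v(q)=m(e^{q/m}-1).$$
A *row* consists of a vector $Q\in\mathbb R_{\ge0}^D$ and an integer counter $c$. Its *height* is $\lceil\max_dQ(d)\rceil$. A missing row is read as $(0,0)$, and the table starts empty. The *load* $W$ is the sum of $v(q)$ over all stored entries $q$. Round $t$ has four steps.

1. Fetch the row $(Q,c)$ of $X^t$ and play $\pi^t(d)\propto1+v(Q(d))$.
2. Increase $c$ by one. Replace each $Q(d)$ by $(Q(d)+r^t(d)/L)^+$, rounded down to a multiple of $1/(c(c+1))$.
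3. If a block ends, replace every stored entry $q$ by $(\lceil q\rceil-1)^+$ and reset all counters to zero.
4. While $W>nm$ or more than $m$ rows have positive height, replace every stored entry $q$ by $(q-1)^+$. Then delete the rows equal to $(0,0)$.

Global decrements come from frequency estimation [Misra and Gries, 1982; Manku and Motwani, 2002]. Step 1 is a potential-based rule [Cesa-Bianchi and Lugosi, 2006], and its lower bound on the weights resembles fixed share [Herbster and Warmuth, 1998]. Attaching an ordinary learner to each Misra–Gries slot would spend about $\log T$ bits per entry. The load test and the varying precision in Step 2 avoid this cost.

**Theorem 3.** *For every input and every $T$, the compact scheme satisfies*
$$\mathrm{Reg}^T\le L\big(9T/m+m\ln(n+1)+1\big).$$
*It is deterministic and uses $O(n\Lambda(K,m)+\Lambda(m,K))$ bits. In every round, each value has probability at least $1/(n(m+1))$.*

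The exploration probability has the largest order compatible with regret $O(LT/m)$. Indeed, giving every value probability at least $\rho$ incurs regret at least $(n-1)\rho LT$ on the constant cost vector $(0,L,\dots,L)$.

### 4.2 Hashed Rounding Scheme

The term $\Lambda(m,K)$ pays for the names of the stored contexts. Short fingerprints could replace the names, but an adaptive environment can discover and exploit collisions. We therefore lengthen a fingerprint each time it is used, in the spirit of adaptive filters [Bender *et al.*, 2018], and shorten it as its row loses height.

Each block $b$ has a forest of $m$ infinite complete binary trees, with roots at depth zero. The random string assigns to each pair $(b,X)$ an independent, uniformly random path $P_b(X)$ that descends from a root of this forest. Rows are kept at nodes and carry no names. A round in block $b$ changes as follows.

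- **Fetch** (in Step 1). Remove all rows lying on the paths $P_{b'}(X^t)$ with $b'\le b$. Merge them by taking entrywise maxima and adding counters. If there are none, use $(0,0)$.
- **Store** (after Step 2). Put the row at the first unmarked node of $P_b(X^t)$ whose depth is at least the row's height. Mark this node and its ancestors.
- **Lift** (after Step 4, if the block ends). Erase all marks. Move each row up its path to the depth equal to its height.

**Theorem 4.** *The hashed scheme is a randomized agent with $O(nm)$ bits. For every $K$, every $T$ and every environment,*
$$\mathrm{Reg}^T=O\big(L(T/m+m\ln(n+1))\big)$$
*holds with probability at least $1-2/T$, and also in expectation.*

### 4.3 Safeguarded Neural Scheme

A network may generalize well on a particular instance, and this benefit can be kept. We run the neural and compact schemes side by side on the observed costs. They propose $\hat\pi^t$ and $\tilde\pi^t$, and each updates with the instantaneous regrets of its own proposal. We mix the proposals by projected gradient steps [Zinkevich, 2003] that favor one of them, as in [Kapralov and Panigrahy, 2011].

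Let $2\le m\le T$ and $H=\lceil T/m\rceil$. Each context has a *gate* $G\in[0,H]$, initially zero. Using the gate of $X^t$, the agent plays
$$(1-G/H)\hat\pi^t+(G/H)\tilde\pi^t.$$
It adds $\langle\hat\pi^t-\tilde\pi^t,S^t\rangle/L$ to this gate, clips it to $[0,H]$, and rounds it down to a multiple of $1/m$. While more than $m$ gates are positive, it replaces every gate $G$ by $(G-1)^+$.

**Theorem 5.** *The safeguarded scheme adds $O(m(n+\log(KT)))$ bits to the neural scheme. For every input, all estimates and all $X,d$,*
$$R^T(X,d)\le\min\Big\{A^T(X)+\frac{Lm}2,\ \ L\Big(\frac{12T}m+3m\ln(n+1)\Big)\Big\},$$
*where $A^T(X)$ is the bound of Theorem 1 for the neural component.*

## 5 Optimality

The following lower bounds apply to every agent, whatever its representation. They use cost vectors in $\{0,L\}^D$. Such costs arise in a DCOP where $x_i$ has one child with $2^n$ values and its other constraints are constant. The bounds concern worst-case behavior of the other agents, who need not run the same algorithm.

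**Theorem 6.** *Let $B$ be an integer with $1\le B\le\min\{K,T\}$.*

*(a) For every randomized $M$-bit agent, some environment forces*
$$\mathbb E\,\mathrm{Reg}^T\ge\frac{LT}{128B}\,2^{-2(M+1)/((n-1)B)}.$$

*(b) If $4M+2\le B\log_2(\lfloor K/B\rfloor/4)$, every deterministic $M$-bit agent has $\mathrm{Reg}^T\ge LT/(32B)$ on some input.*

Part (a) hides a random comparator and takes a union bound over memory states, following Peng and Zhang [2023] and Peng and Rubinstein [2023]. Our comparator is a mixed strategy for each of $B$ contexts. Part (b) exchanges input segments that connect the same two states. It is related to the state-labeling arguments for deterministic counting in [Wang, 2024].

Together, the upper and lower bounds give the main result. All implied constants are absolute.

**Theorem 7.** *In the model of Sect. 2.4, the following hold for all $n\ge2$ and $K,T\ge1$.*

*(a) There is an absolute constant $C$ such that, for integers $m$ with $2^{11}\le m\le C^{-1}\sqrt{T/\ln(n+1)}$, the least number of bits that guarantees $\mathrm{Reg}^T\le LT/m$ is*
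$$\Theta\Big(nK\log\big(1+\tfrac mK\big)+m\log\big(1+\tfrac Km\big)\Big)$$
*for deterministic agents. For randomized agents and regret in expectation, it is*
$$\Theta\Big(nK\log\big(1+\tfrac mK\big)\Big).$$

*(b) If $1\le M\le nK$, the optimal worst-case value of $\mathbb E\,\mathrm{Reg}^T$ over randomized $M$-bit agents is*
$$\Theta\big(L\min\{T,\ \sqrt{T\ln n}+nT/M\}\big).$$

Thus no network of the same size improves on these guarantees in the worst case by more than constant factors.

## 6 Conclusion

The regret guarantee of neural regret-matching depends on errors that the agent cannot control. We have shown that rounding alone compresses the regret table with no assumption on such errors, and that its trade-off between memory and per-context regret is optimal in the adversarial model of Sect. 2.4. The scheme keeps exploring and can safeguard a neural estimator. We have not evaluated it empirically. Whether better bounds hold when all agents follow the same algorithm remains open.

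## A Technical Proofs

We divide costs, floors and estimates by $L$, so that $L=1$, and take $D=\{1,\dots,n\}$. Let $S_0=(0,1,\dots,1)$ and $S_1=(1,0,\dots,0)$. With $p=1-\pi(1)$, the instantaneous regrets are
$$(p,\,p-1,\dots,p-1)\ \text{ under }S_0,\qquad(-p,\,1-p,\dots,1-p)\ \text{ under }S_1.\tag{3}$$

The function $\Lambda$ is non-decreasing in both arguments and homogeneous of degree one. For positive integers $a,b$, it satisfies
$$\min\{a,b\}\le\Lambda(a,b)\le1.5\,b,\qquad\log_2\binom{a+b}a\le\Lambda(a,b)+\Lambda(b,a).\tag{4}$$
Recall that $\binom{a+b}a$ counts the lists of $a$ nonnegative integers with sum at most $b$.

### A.1 Proof of Theorem 1

The inequality $R^T\le\bar R^T$ follows by induction.

Let $h(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. For $\beta\ge0$, define
$$\phi_\beta(q)=\begin{cases}q^2-\beta^2+h(q-\beta),&q\ge\beta,\\0,&q\le\beta.\end{cases}$$
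This function is convex, since it linearly interpolates $q^2-\beta^2$ at $\beta,\beta+1,\dots$. It also satisfies $\phi_\beta(\max\{\beta,q\})=\phi_\beta(q)$. Because $h$ is 1-Lipschitz, $\phi_\beta(q)$ is locally Lipschitz in $\beta$, with derivative at most $(1-2\beta)^+$ almost everywhere.

For $q\ge\beta$, consider the convex function $g(r)=\phi_\beta(q+r)-\phi_\beta(q)-2qr$. We have $g(0)=0$ and $g(1)=1$. If $q\ge\beta+1$, then $g(-1)=1$. Otherwise $g(-1)=x+2\beta(1-x)$, where $x=q-\beta\in[0,1)$. By convexity,
$$g(r)\le|r|\max\{1,2\beta\}\qquad\text{for }|r|\le1.\tag{5}$$

Let $t_1<\dots<t_N$ be the visits to $X$. Put $q_k=\bar R^{t_k}(X,\cdot)$ and $\beta_k=\delta_{t_k}$, with $q_0=0$ and $\beta_0=0$. Let $\Phi_k=\sum_d\phi_{\beta_k}(q_k(d))$. By (1) and (5),
$$\Phi_k-\Phi_{k-1}\le2\langle q_{k-1},r^{t_k}\rangle+(n-1)\max\{1,2\beta_k\}+n\int_{\beta_{k-1}}^{\beta_k}(1-2\beta)^+\,d\beta.$$
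If $\hat q$ is the estimate used in round $t_k$, then $\langle\hat q^+,r^{t_k}\rangle=0$. Since $q_{k-1}\ge0$,
$$\langle q_{k-1},r^{t_k}\rangle\le\|q_{k-1}-\hat q^+\|_1\le\|q_{k-1}-\hat q\|_1.$$
The integrals sum to at most $1/4$. Summing over $k$ and using $q_N(d)^2\le\delta_T^2+\Phi_N$ proves the theorem. ∎

### A.2 Proof of Theorem 2

Both upper bounds follow from Theorem 1.

For the lower bounds, use one context and first take the constant cost $S_0$. This is the input of the root in the two-variable DCOP with $f_{12}(d,\cdot)=S_0(d)$. By (3), $\bar R^t(d)=\delta_t$ for $d\ne1$. Writing $y_t=\bar R^t(1)$, we obtain
$$r^{t+1}(1)=\frac{(n-1)\delta_t}{y_t+(n-1)\delta_t}\ge0.\tag{6}$$

(a) Suppose that $\delta_\tau\ge\kappa\tau$ for some $\kappa>0$ and infinitely many $\tau$. For such $\tau$ and $\tau\le t<2\tau$, we have $y_t\le\delta_t+t\le(1+2/\kappa)\delta_t$. Then (6) gives $R^{2\tau}(1)\ge\tau/(2+2/\kappa)$.

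(b) Suppose first that $\alpha>0$ or $\lambda\ge1/2$, and let $\Delta_t=\sum_{s\le t}\delta_s$. Then $\sum_{s\le t}\max\{1,2\delta_s\}\sim2\Delta_t$ and $\delta_t=o(\sqrt{\Delta_t})$. Theorem 1 gives $y_t\le(1+o(1))\sqrt{2(n-1)\Delta_t}$. Substituting in (6) and using $\sum_{t<T}\delta_t/\sqrt{\Delta_t}\sim2\sqrt{\Delta_T}$ yields
$$R^T(1)\ge(1-o(1))\sqrt{2(n-1)\Delta_T}.$$

It remains to treat a constant floor $\lambda<1/2$. Under $S_0$ and $S_1$, the rounded regret always has the form $(y,z,\dots,z)$. Fix an integer $J\ge1$. By (6), finitely many rounds of $S_0$ make $y$ as large as we wish, with $z=\lambda$. Then repeat a cycle consisting of $J$ pairs $(S_1,S_0)$ followed by one more $S_0$.

Consider a cycle starting at $(y,\lambda)$, and let implied constants depend on $J,n,\lambda$. Throughout the cycle, $p=O(1/y)$. During the pairs, $z$ therefore alternates between $\lambda+O(1/y)$ and $\lambda+1+O(1/y)$. By (3), each pair increases the first coordinate by
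$$-\frac{(n-1)\lambda}y+\frac{(n-1)(\lambda+1)}y+O(y^{-2}).$$
The last round restores $z=\lambda$ and does not decrease the first coordinate. So $y^2$ grows by at least $2J(n-1)-O(1/y)$ in $2J+1$ rounds.

The first coordinate never meets the floor during the cycles, so it differs from $R^t(1)$ by a constant. Hence $\liminf_T R^T(1)^2/T\ge2J(n-1)/(2J+1)$. Since $J$ is arbitrary, (b) follows. ∎

### A.3 Proof of Theorem 3

Between rounds, $W\le nm$. Thus every entry is at most $m\ln(n+1)$. The entries sum to at most $nm$, because $v(q)\ge q$. The weights in Step 1 sum to at most $n+nm$, which gives the exploration bound.

**Number of decrements.** We claim that the loop in Step 4 runs at most $7T/m$ times in total. Let
$$\psi(q)=m^2(e^{q/m}-1-q/m),\qquad\phi(q)=q+\psi(q),$$
so that $\phi'=1+v$. Let $\Phi$ be the sum of $\phi$ over all stored entries.

We have $\psi\ge0$ on $\mathbb R$, and $e^u-1-u\le u^2$ for $|u|\le1$. Hence, for $q\ge0$ and $|r|\le1$,
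$$\begin{aligned}\phi((q+r)^+)&\le q+r^++\psi(q+r)\\&\le\phi(q)+r^++v(q)r+e^{q/m}\\&\le\phi(q)+(1+v(q))r+2+v(q)/m.\end{aligned}$$
Sum this over the fetched row. The terms $(1+v(q))r$ cancel by (1), so Step 2 increases $\Phi$ by at most $2n+W/m\le3n$. No other operation increases $\Phi$.

Next,
$$\phi(q)-\phi((q-1)^+)\ge v(q)/2.$$
For $q\le1$, this follows from $v(q)\le2q$. For $q\ge1$, the left side is at least $1+v(q-1)$, while $v(q)=e^{1/m}v(q-1)+v(1)\le2v(q-1)+2$. A decrement made when $W>nm$ thus lowers $\Phi$ by at least $nm/2$. There are at most $6T/m$ such decrements.

The sum of all heights grows by at most one per round. A decrement made when more than $m$ rows have positive height lowers it by more than $m$. There are at most $T/m$ such decrements, which proves the claim.

**Regret.** Taking positive parts only raises an entry. So $R^T(X,d)$ is at most the final entry for $(X,d)$ plus the total removed from it by rounding down and by Steps 3 and 4.

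Within one block, Step 2 removes at most $\sum_{c\ge1}1/(c(c+1))=1$. Step 3 removes at most one per completed block. Therefore
$$R^T(X,d)\le m\ln(n+1)+\lceil T/m\rceil+\lfloor T/m\rfloor+7T/m,\tag{7}$$
which implies the stated bound.

**Memory.** Let $B=\min\{K,m\}$. We count the possible states.

- The counters sum to at most $m$, and at most $m$ rows have positive height. The counters and the set of these rows each have at most $\binom{K+m}m$ possibilities.
- The integer parts of these rows form a list of at most $nB$ integers with sum at most $nm$. This gives at most $\binom{nB+nm}{nB}$ possibilities.
- The fractional parts of a row with counter $c$ have at most $(1+c)^{2n}$ possibilities. By concavity of the logarithm, the product over all contexts is at most $2^{2n\Lambda(K,m)}$.

By (4), $\Lambda(m,B)\le1.5B\le1.5\Lambda(B,m)\le1.5\Lambda(K,m)$. The logarithm of the number of states is therefore $O(n\Lambda(K,m)+\Lambda(m,K))$. ∎

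### A.4 Proof of Theorem 4

Merging rows does not increase $W$, $\Phi$ or the sum of heights. The bounds in A.3 on entries and on the number of decrements therefore still hold. The depth of a stored row is always at least its height.

**Memory.** There are at most $2m$ rows. Their entries sum to at most $nm$ and their counters to at most $m$. As in A.3, their contents, listed in order of position, take $O(nm)$ bits. It remains to encode the positions.

At the start of a block there are at most $m$ rows. All have positive height, and their depths, which equal their heights, sum to at most $nm$. In block $b$, call a row *old*, of *age* $a\ge1$, if it was stored in block $b-a$. Given their roots, the positions of the old rows take $O(nm)$ bits.

Step 3 lowers every positive height by one. Hence all rows of age at least $a$ had height at least $a$ at the start of block $b-a+1$, and there are at most $nm/a$ of them. The roots of the rows with ages in $[2^l,2^{l+1})$ thus form a multiset of at most $nm2^{-l}$ elements from a set of size $m2^l$. The logarithm of the number of choices for all these multisets is at most
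$$\sum_{l\ge0}nm2^{-l}\log_2\big(e(1+4^l)\big)=O(nm).$$

Now consider storing a row of height $h$ in the current block. If a fetched row from this block had height at least $h-1$, the path is already marked to depth $h-1$, and only one new node is marked. Otherwise, since Step 2 raises the height by at most one, either $h\le1$ or an old row of depth at least $h-1$ was fetched. In this case at most $h+1$ nodes are marked.

Each old row is fetched at most once, so a block marks at most $2m+nm$ nodes. The marked nodes form at most $m$ rooted binary trees, and each holds at most one row. They can be described in $O(nm)$ bits.

**Cost of collisions.** Fix a context $X$. Say that $X$ *owns* the row stored at its last visit until that row is deleted or fetched. A fetch under another context is a *theft*. When $X$ owns no row, regard it as owning $(0,0)$.

An owned row stays on a path of $X$, so it is fetched at the next visit to $X$. Merging can only raise its entries and its counter. Thus (7) remains valid if we add $k+1$ for each theft at depth $k$. The lost entry is at most $k$, and restarting the counter adds at most one to the rounding loss.

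For a theft at depth $k$, let $a$ be the number of block ends since the row was stored. If $a>k$, the cost is at most $a$. Periods of ownership are disjoint, so such thefts cost at most $T/m$ in total.

A theft in forest $b$ with $a\le k$ implies the following event $I_{b,k}$: some context $X'\ne X$ occurs in blocks $b,\dots,b+k$, and $P_b(X')$ and $P_b(X)$ share their node of depth $k$.

For each $(b,k)$ there are at most two thefts from $X$. Indeed, during block $b$ rows do not move and $X$ stores its rows at distinct depths. After block $b$, it owns at most one row in that forest. The remaining thefts therefore cost at most $2Z$, where
$$Z=\sum_{b,k}(k+1)\mathbf 1[I_{b,k}].$$

**Concentration.** Number the contexts in order of first occurrence. A path is independent of the run before it is first read. We may therefore generate the run from independent paths $P_b(j)$ with $b,j\le T$.

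Let $k_0=\lceil4\log_2T\rceil$. Except with probability at most $T^32^{-k_0}\le1/T$, no two of these paths share a node of depth $k_0$. Call this event $E$.

Fix $j$, and for the analysis reveal all paths $P_b(j)$ in advance. Reveal any other path $P_b(j')$ at the first occurrence of $j'$ in or after block $b$. If this happens in block $b+a$, define
$$\xi=\sum_{k=a}^{k_0}(k+1)\,\mathbf 1[P_b(j')\text{ and }P_b(j)\text{ share their node of depth }k].$$
On $E$, the variable $Z$ of context $j$ is at most the sum of these variables.

Each $\xi$ lies in $[0,\Gamma]$, where $\Gamma=(k_0+1)^2$. Its conditional mean given the past is at most $\sum_{k\ge a}(k+1)2^{-k}/m$. There are at most $m$ variables for each pair $(b,a)$, so the conditional means always sum to at most
$$\mu=\lceil T/m\rceil\sum_{k\ge0}(k+1)^22^{-k}=12\lceil T/m\rceil.$$

Since $e^u\le1+2u$ on $[0,1]$, the process $\exp\big(\sum(\xi-2\mathbb E[\xi\mid\text{past}])/\Gamma\big)$ is a supermartingale. Markov's inequality gives
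$$\Pr\Big[\sum\xi>2\mu+2\Gamma\ln T\Big]\le T^{-2}.$$
Take a union bound over $j\le T$. With probability at least $1-2/T$, thefts cost every context $O(T/m+\log^3(2T))$. Finally, $\log^3(2T)=O(\sqrt T)=O(T/m+m)$. The bound in expectation follows because $\mathrm{Reg}^T\le T$. ∎

### A.5 Proof of Theorem 5

At most $m$ gates are positive, and each has $O(T)$ possible values. Together with Theorem 3 and (4), this gives the memory bound.

The sum of $\lceil G\rceil$ over all gates grows by at most one per round, so there are at most $T/m$ global decrements. Rounding and decrements therefore lower any one gate by at most $2T/m$ in total.

Fix $X$. At a visit, let $G$ be its gate and let $g=\langle\hat\pi^t-\tilde\pi^t,S^t\rangle\in[-1,1]$. The agent's expected cost exceeds that of $\hat\pi^t$ by $-Gg/H$, and that of $\tilde\pi^t$ by $(H-G)g/H$. The sums below run over the visits to $X$.

Adding $g$ increases $G^2$ by at most $2Gg+1$, and no other operation increases it. Hence
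$$\sum\frac{-Gg}H\le\frac T{2H}\le\frac m2.$$
Theorem 1 now gives the first bound.

Adding $g$ and clipping increase $(H-G)^2$ by at most $-2(H-G)g+1$. Lowering the gate by $u$ increases it by at most $2Hu$. Its initial value is $H^2$, so
$$\sum\frac{(H-G)g}H\le\frac H2+\frac T{2H}+\frac{2T}m\le\frac{5T}{2m}+\frac{m+1}2.$$
Adding the bound of Theorem 3 gives the second bound. ∎

### A.6 Proof of Theorem 6

Both parts use $N=\lfloor T/B\rfloor\ge T/(2B)$ *passes* of $B$ rounds. Any remaining rounds have zero costs.

**(a)** Draw $w_1,\dots,w_B$ independently and uniformly from the simplex. Every pass presents the contexts $1,\dots,B$ in order. When the agent plays $\pi$ in context $j$, set $S(d)=\mathbf 1[\pi(d)>w_j(d)]$. Then
$$\langle w_j,r\rangle=\langle\pi-w_j,S\rangle=\tfrac12\|\pi-w_j\|_1.$$

Let $\gamma=\frac1{16}2^{-2(M+1)/((n-1)B)}$, and call a round *close* if this quantity is at most $\gamma$. In the first $n-1$ coordinates, the simplex has volume $1/(n-1)!$, and an $\ell_1$ ball of radius $2\gamma$ has volume $(4\gamma)^{n-1}/(n-1)!$. So a fixed $\pi$ gives a close round with probability at most $(4\gamma)^{n-1}$.

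Fix the agent's random string, a pass and a state $\sigma$, and run that pass from $\sigma$. The strategy in context $j$ then depends only on $w_1,\dots,w_{j-1}$. The probability of at least $B/2$ close rounds is therefore at most
$$2^B(4\gamma)^{(n-1)B/2}\le(16\gamma)^{(n-1)B/2}=2^{-M-1}.$$

A union bound over all $2^M$ states covers the actual starting state, however it depends on $w$. Each pass thus contributes at least $\gamma B/4$ in expectation to $\sum_j\langle w_j,R^T(j,\cdot)\rangle$. This sum is at most $B\,\mathrm{Reg}^T$, so
$$\mathbb E\,\mathrm{Reg}^T\ge\gamma N/4\ge\gamma T/(8B).$$
Some fixed choice of $w_1,\dots,w_B$ attains at least this value.

**(b)** Form $B$ disjoint groups of $k=\lfloor K/B\rfloor$ contexts. A *pass input* presents one context from each group in order, each with cost $S_0$ or $S_1$. For each pass $s$ and each ordered pair of states connected by some input for that pass, fix one such input as their *representative*. Each pass has at most $2^{2M}$ representatives.

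Choose $X_j^*$ uniformly from group $j$, independently over $j$. Call a pass *good* if each of its representatives avoids at least $B/2$ of the contexts $X_j^*$. A pass fails to be good with probability at most
$$2^{2M}2^Bk^{-B/2}\le1/2.$$
Fix $X_1^*,\dots,X_B^*$ so that at least $N/2$ passes are good.

Construct a reference run that presents these contexts in every pass. Use cost $S_0$ when $p\ge1/2$ and $S_1$ otherwise. Let $\sigma_0,\dots,\sigma_N$ be the states between passes, and let $r_{s,j}$ be the instantaneous regret at $X_j^*$ in pass $s$. By (3),
$$r_{s,j}(1)+r_{s,j}(2)\ge0,\qquad r_{s,j}(1)^++r_{s,j}(2)^+\ge1/2.\tag{8}$$

For each $j$ and each $d\in\{1,2\}$, build a separate input from the reference run. Replace pass $s$ by the representative of $(\sigma_{s-1},\sigma_s)$ whenever that representative avoids $X_j^*$ and $r_{s,j}(d)<0$. The states between passes do not change, so the retained passes produce the same regrets as before. On this input, pass $s$ contributes $r_{s,j}(d)^+$ to $R^T(X_j^*,d)$ if its representative avoids $X_j^*$, and $r_{s,j}(d)$ otherwise.

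By (8), the $2B$ regrets obtained in this way sum to at least $\frac N2\cdot\frac B2\cdot\frac12$. One of them is therefore at least $N/16\ge T/(32B)$. ∎

### A.7 Proof of Theorem 7

**(a), upper bounds.** Theorems 3 and 4 give regret at most $C_0(T/m'+m'\ln(n+1))$ with parameter $m'$, for an absolute constant $C_0\ge1$. Take an integer $C\ge2C_0$ and set $m'=Cm$. By the assumption on $m$, the regret is at most $2C_0T/m'\le T/m$.

Replacing $m$ by $Cm$ multiplies each memory term by at most $C$. Theorem 3 thus gives the deterministic bound. It also gives the randomized bound when $K\le m$, since then $\Lambda(m,K)\le1.5\Lambda(K,m)$. When $K\ge m$, use Theorem 4 and $\Lambda(K,m)\ge m$.

**(a), lower bounds.** Apply Theorem 6(a) with $B=\min\{K,\lfloor m/2^{11}\rfloor\}$. A guarantee of $T/m$ requires
$$M+1\ge\frac{(n-1)B}2\log_2\frac m{128B}\ge2.$$
Hence $M\ge1$ and $M=\Omega(n\Lambda(B,m))$. Either $B=K$ or $B\ge m/2^{12}$, so (4) gives $M=\Omega(n\Lambda(K,m))$.

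For deterministic agents, it remains to show $M=\Omega(\Lambda(m,K))$ when $K\ge m$. Take $B=\lfloor m/33\rfloor$. Since $T/(32B)>T/m$, Theorem 6(b) forces
$$4M+2>B\log_2(\lfloor K/B\rfloor/4)\ge B\log_2(8K/m)=\Omega(\Lambda(m,K)).$$

**(b)** For the upper bound, use Theorem 4 with
$$m=\Big\lfloor\min\big\{\kappa M/n,\ \sqrt{T/\ln(n+1)}\big\}\Big\rfloor,$$
where $\kappa>0$ is an absolute constant small enough for the scheme to fit in $M$ bits. If $m<2$, the trivial bound $T$ already has the claimed order.

For the lower bound, let $B=\lceil M/n\rceil\le K$. If $B\le T$, then $2(M+1)/((n-1)B)\le8$, and Theorem 6(a) gives regret $\Omega(\min\{T,nT/M\})$. If $B>T$, then $nT/M<1$ and this term is dominated by the other.

Finally, we use the classical bound for prediction with expert advice. With one context and independent uniform costs in $\{0,1\}$, every agent has expected regret $\Omega(\min\{T,\sqrt{T\ln n}\})$, whatever its memory [Cesa-Bianchi and Lugosi, 2006; Orabona and Pál, 2015]. The larger of the two lower bounds has the claimed order. ∎
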